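# NUISANCE REMOVAL BY RELABELING: A SHORT PROOF THAT COMPRESSION PRESERVES SAFE RESOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A plan that expects nuisance observations can be run on invented ones. We use this to give a short proof of the main structural theorem of Safe Dynamic Decision-Region Resolution (Anonymous, 2027, T3): a decision–nuisance factorization preserves the optimal worst-case cost of reaching a justified decision. The two existing proofs follow the set of surviving worlds through the play, one by simulation with a repair step and the other by induction on the horizon. Ours fixes one nuisance world in advance and checks plans one world at a time. A single relabeling lemma and three set inclusions then match the values, verdicts and optimal plans of the full, quotient and projected games. The proof applies to every version set that contains a complete nuisance column, and this condition cannot be weakened.

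## 1 INTRODUCTION

Suppose a robot must choose a safe route, and each of its probes returns a terrain reading and a paint color. Only the terrain matters, and the paint says nothing about it. The robot has a plan that works for every terrain and every paint, but its color sensor breaks. It can still run the plan: it pretends that the paint is red and supplies the readings red paint would give. Everything the plan then sees could have happened in a world with the true terrain, so it remains safe and within budget.

This is all that is needed to prove the compression theorem T3 of Anonymous (2027), which we call the source paper. T3 is the structural result on which that paper builds its data requirements and its discovery algorithm. It is proved there by two simulations with shadow version sets (its Apps. A.3–A.4). The equality of values is proved again by a horizon induction on product sets (its Lemma A.6), which is the shortest earlier proof we know. Both proofs must show that version sets evolve compatibly in two games. The robot's argument never computes a version set.

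**Contributions.**

1. **Compression by relabeling.** We prove T3 in both of its stated forms, including the correspondence of optimal policies, from one elementary lemma (Theorem 1). No result of the source paper is assumed.
2. **The exact range of starting sets.** Product form is unnecessary. A version set has its projected value in every factorized game exactly when it contains a complete column (Proposition 2).

## 2 Resolution One World at a Time

**The game.** Fix finite nonempty sets of worlds $\mathcal H$, physical states $X$, probes $Q$, observations $Y$ and tokens $\mathcal T$, with costs $c(x,q)>0$. At each state $x$, a world $w$ determines which tokens are acceptable and which probes are safe. We call these the *moves permitted* in $w$ at $x$. A safe probe has a nonempty support $\sigma_w(x,q)\subseteq X\times Y$ of outcomes. The game never consults the support of an unsafe probe, so we take it to be empty.

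**Histories and plans.** A history from $x_0$ is a sequence
$$h=(q_1,x_1,y_1;\ \dots;\ q_k,x_k,y_k),\qquad k\ge0,$$
with cost $c(h)=\sum_i c(x_{i-1},q_i)$. It is *possible* in $w$ if $(x_i,y_i)\in\sigma_w(x_{i-1},q_i)$ for every $i$. Starting from a nonempty set $V$ of worlds, the version set $V_h$ consists of the members of $V$ in which $h$ is possible. A *plan* $\pi$ assigns a probe or a token to every history. A history *follows* $\pi$ if each $q_i$ is the move that $\pi$ assigns to its first $i-1$ steps.

**Resolution cost.** A resolving plan stays within budget on every branch and makes only moves permitted in all surviving worlds. We write this with the quantifier over worlds first. Thus $\pi$ *resolves $(x_0,V)$ within* $B<\infty$ if

> **(R)** for every $w\in V$ and every history $h$ that follows $\pi$ and is possible in $w$, we have $c(h)\le B$, and $\pi(h)$ is permitted in $w$ at the last state of $h$.

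Costs are bounded away from zero and safe probes have outcomes, so such a plan commits to a token on every branch. The value $C^*(x_0,V)$ is the least budget of a resolving plan, or $\infty$ if there is none. At budget $B$, the verdict is ACT, PROBE or ABSTAIN according as $C^*=0$, $0<C^*\le B$ or $C^*>B$.

This is the definition in Sec. 2 of the source paper. Both earlier proofs use it interchangeably with a Bellman equation. For completeness, App. A.4 checks that the two agree and that the least budget is attained.

## 3 From Relabeling to Compression and Evidence

### 3.1 A fixed nuisance world suffices

**Three games.** A *decision–nuisance factorization* (DNF) has $\mathcal H=\Theta_{\rm dec}\times\Theta_{\rm nui}$ and $Y=Y_1\times Y_2$. World $(a,b)$ lies in row $a$ and column $b$. Its permitted moves depend only on $a$, and
$$\sigma_{(a,b)}(x,q)=\{x'(x,q)\}\times D_a(x,q)\times N_b(x,q),\tag{1}$$
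with both factors nonempty when the probe is safe. We put $D_a(x,q)=\emptyset$ when it is unsafe, so (1) holds everywhere.

Besides this full game $\mathcal I$, there are two games whose worlds are the rows. They keep the same permitted moves, costs and physical successors. In the *projected game*, row $a$ has observation set $D_a$. In the *closure quotient* $\mathcal I/\Pi$, it has observation set $D_a\times\bar N$, where $\bar N=\bigcup_b N_b$. The source paper states T3 for the first in its main text and for the second in its appendix.

**Theorem 1 (T3, extended to complete columns).** *Assume DNF.*

1. *Every version set reachable from a product set, in particular from $\mathcal H$, is a product.*
2. *Let $\emptyset\ne S\subseteq\Theta_{\rm dec}$, and suppose that for some $b_0$*
$$S\times\{b_0\}\subseteq V\subseteq S\times\Theta_{\rm nui}.\tag{2}$$
*Every nonempty product $V=S\times U$ qualifies. Then, for every $x$,*
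$$C^*_{\mathcal I}(x,V)=C^*_{\mathcal I/\Pi}(x,S)=C^*_{\rm dec}(x,S).\tag{3}$$
*The verdicts agree, and relabeling observations converts optimal plans between the games. From a product start, the optimal moves agree at every step.*
3. *Both reduced games have $|\Theta_{\rm dec}|$ worlds and can be built in time polynomial in the DNF tables. They have the same transitions between information states $(x,S)$, independently of $\Theta_{\rm nui}$.*

*Proof idea.* A quotient plan runs unchanged in the full game. A projected plan runs in the quotient once the nuisance reading is erased. A full plan runs in the projected game once a reading from column $b_0$ is appended. The three resulting inequalities form a cycle. The complete proof is App. A.1.

**What the proof avoids.** The first proof in the source paper keeps an observed nuisance symbol whenever it is consistent with the past. It must therefore track the surviving columns and repair the symbol when none of them fits. The second proof keeps all nuisance outcomes. It must therefore show that products are closed under updates, match the successors in two Bellman recursions, and pass from finite to unbounded horizons.

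Both contain the step of choosing a surviving column and a symbol it can emit. We make that choice once, before play, and use it regardless of what has been observed. The shadow states, the repair case, the horizon induction and the limit all disappear. Part 1 is not used in proving (3).

### 3.2 Complete columns are necessary

**Proposition 2 (sharpness).** *Fix $\Theta_{\rm dec}$, $\Theta_{\rm nui}$ and a nonempty set $V$ of worlds, and let $S$ be the set of rows it meets. Then $C^*_{\mathcal I}(x,V)=C^*_{\rm dec}(x,S)$ at every state of every DNF game on this grid if and only if (2) holds for some $b_0$.*

*Proof idea.* Without a complete column, learning the column always excludes some row. Tokens can be chosen so that this exclusion settles the decision (App. A.2).

**Example.** The set $\{(0,0),(1,0),(0,1),(1,2)\}$ satisfies (2) with $b_0=0$. A probe reporting whether $b=0$ can leave $\{(0,1),(1,2)\}$, which does not. Theorem 1 thus covers a class of sets that is not closed under updates, whereas both earlier proofs rely on such closure.

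### 3.3 The same lemma supports the data requirement

The source paper's sample bound T5 needs two facts about the game: compression at product starts, and monotonicity in the version set. Both come from our relabeling lemma. The remaining probability calculation is the source paper's.

Fix a true world $(a,b)$ and a start $x_0$. Passive queries $e$ are drawn i.i.d. from a finite menu, leave $x_0$ unchanged, and return deterministic responses $(g_{\rm dec}(a,e),g_{\rm nui}(b,e))$. The worlds consistent with $n$ queries form a product $S_n\times U_n$ containing $(a,b)$. An *obstruction* is a set of rows $O$ that is minimal subject to $a\in O$ and $C^*_{\rm dec}(x_0,O)>B$. Let $s(O)$ be the probability that one query distinguishes some member of $O$ from $a$.

**Corollary 3 (T5).** *Under DNF, $C^*_{\mathcal I}(x_0,S_n\times U_n)>B$ exactly when $S_n$ contains an obstruction. If there are $M>0$ obstructions and $s=\min_O s(O)$, the probability $P_n$ of this event satisfies*
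$$(1-s)^n\le P_n\le\min\{1,M(1-s)^n\}\qquad(n\ge1).$$
*Its exponential decay rate is $-\log(1-s)$ when $0<s<1$. It equals one when $s=0$, and zero when $M=0$.*

## 4 Related Work

The model, the DNF condition and the statements T3 and T5 are due to Anonymous (2027). Its Lemma A.6 is the closest earlier argument and already allows arbitrary product starts. The stopping criterion comes from decision-region determination, where feasibility is also quantified hypothesis by hypothesis (Javdani et al., 2014). Thakur & Singhal (2027) study a stochastic counterpart and bound its expected number of probes from below.

Asking one strategy to succeed in each environment is the defining viewpoint of multiple-environment MDPs (Raskin & Sankur, 2014). Van der Vegt et al. (2023) relate it to a belief-support game for almost-sure reachability.

Our lemma is a deterministic, worst-case form of the easy direction of Blackwell's (1953) comparison of experiments: an agent that can manufacture another's observations can copy its decisions. Related transfers appear in alternating simulation (Alur et al., 1998) and in label maps for robot planning (Saberifar et al., 2019). Freezing irrelevant inputs is the familiar restriction argument for decision trees. We claim none of these principles as new. Our contribution is the proof of T3 they yield and the sharp condition (2).

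## 5 Conclusion

Nuisance observations cannot raise the resolution cost, because they can be erased. They cannot lower it, because one fixed column can supply them. Checking plans world by world turns these two remarks into a proof.

**Limitations.** The argument concerns exact worst-case resolution. We do not revisit the source paper's query design, approximation bounds or stochastic certificates (T6–T8).

**Appendix roadmap.** Appendix A.1 contains the proof of the compression theorem. Appendices A.2 and A.3 prove sharpness and the sample bound. Appendix A.4 reconciles the two definitions of the value.

## A Proofs

### A.1 Theorem 1: three relabelings close a cycle

**Lemma A.1 (relabeling).** *Consider two games with the same states, probes, tokens and costs, with supports $\sigma,\sigma'$ and starting sets $V,V'$. Suppose that maps $\varphi:V\to V'$ and $f_{x,q}:Y\to Y'$ satisfy, for all $w\in V$, $x$ and $q$:*

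- *(a) $w$ and $\varphi(w)$ permit the same moves at $x$;*
- *(b) if $(x',y)\in\sigma_w(x,q)$, then $(x',f_{x,q}(y))\in\sigma'_{\varphi(w)}(x,q)$.*

*Let $f(h)$ be $h$ with each $y_i$ replaced by $f_{x_{i-1},q_i}(y_i)$. If $\pi$ resolves $(x_0,V')$ within $B$, then $\pi\circ f$ resolves $(x_0,V)$ within $B$.*

*Proof.* Let $h$ follow $\pi\circ f$ and be possible in $w\in V$. Then $f(h)$ follows $\pi$, since $f$ acts step by step and keeps the probes, and $f(h)$ is possible in $\varphi(w)$ by (b). The two histories have the same cost and last state. So (R) for $\pi$ gives $c(h)\le B$ and shows that $\pi(f(h))$ is permitted there in $\varphi(w)$, hence in $w$ by (a). □

*Proof of Theorem 1.* **Values.** For each $(x,q)$, fix $z(x,q)\in N_{b_0}(x,q)$, taking any element of $Y_2$ if that set is empty. Apply Lemma A.1 three times, with the arguments $(x,q)$ suppressed:

| Inequality | World map $\varphi$ | Relabeling $f$ | Condition (b) |
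|---|---|---|---|
| $C^*_{\mathcal I}(x,V)\le C^*_{\mathcal I/\Pi}(x,S)$ | $(a,b)\mapsto a$ | $(u,v)\mapsto(u,v)$ | $D_a\times N_b\subseteq D_a\times\bar N$ |
| $C^*_{\mathcal I/\Pi}(x,S)\le C^*_{\rm dec}(x,S)$ | $a\mapsto a$ | $(u,v)\mapsto u$ | $f(D_a\times\bar N)\subseteq D_a$ |
| $C^*_{\rm dec}(x,S)\le C^*_{\mathcal I}(x,V)$ | $a\mapsto(a,b_0)$ | $u\mapsto(u,z)$ | $D_a\times\{z\}\subseteq D_a\times N_{b_0}$ |

The world maps land in the required sets by (2), and they satisfy (a) because they keep the row. For the last inclusion, if $D_a\neq\emptyset$ then the probe is safe in $(a,b_0)$, so $N_{b_0}\ne\emptyset$ and $z\in N_{b_0}$. The cycle proves (3), infinite values included.

**Product form.** By (1), the worlds of $S\times U$ that survive an observation $(u,v)$ are
$$\{a\in S:u\in D_a\}\times\{b\in U:v\in N_b\}.\tag{4}$$
This proves part 1.

**Verdicts and policies.** Verdicts depend only on values. The three relabelings preserve a plan's budget and its first move. Going around the cycle therefore carries optimal plans to optimal plans, and the three games have the same optimal first moves. The first factor of (4) is also the surviving set in both reduced games. From a product start, the same conclusion therefore applies after every probe.

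**Size.** For a safe probe $\bar N\ne\emptyset$, so in both reduced games the successors of $S$ are exactly the nonempty sets $\{a\in S:u\in D_a\}$. These involve no nuisance data. Building the games requires only copying the row tables and, for the quotient, forming the unions $\bar N$. □

### A.2 Proposition 2: an incomplete column carries information

*Proof.* Sufficiency is Theorem 1. Suppose (2) fails for every $b_0$. Take one state and one always-safe probe of unit cost, with $D_a=\{*\}$ and $N_b=\{b\}$. Let the tokens be $t_b$ for $b\in\Theta_{\rm nui}$, and let row $a$ accept $t_b$ exactly when $(a,b)\in V$. This game satisfies DNF.

Probing once, observing $b$ and committing to $t_b$ resolves $V$, so $C^*_{\mathcal I}(x,V)\le1$. No token is accepted by every row of $S$, and the projected probe eliminates no row. Hence $C^*_{\rm dec}(x,S)=\infty$. □

### A.3 Corollary 3: surviving obstructions

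*Proof.* By Theorem 1, failure means $C^*_{\rm dec}(x_0,S_n)>B$. Lemma A.1, with $\varphi$ an inclusion and $f$ the identity, shows that this value is monotone in the version set. Since $S_n$ is finite and contains $a$, failure occurs exactly when $S_n$ contains an obstruction. Independence of the queries gives $\Pr[O\subseteq S_n]=(1-s(O))^n$. The probability of the union of these events lies between their largest probability and their sum. This gives the displayed bounds, from which the rate and the case $s=0$ follow. If $M=0$, the union is empty. □

### A.4 Plans and the Bellman equation define the same value

This standard fact does not involve DNF. Let $G$ be the set of information states $s=(x,V)$ at which all worlds in $V$ accept a common token. The Bellman equation sets $F=0$ on $G$, and elsewhere
$$F(s)=\min_{q\text{ safe throughout }V}\Big[c(x,q)+\max_{s'\text{ a successor of }s\text{ under }q}F(s')\Big],\qquad\min\emptyset=\infty.$$

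**Lemma A.2 (agreement of definitions).** *The equation has exactly one solution with values in $[0,\infty]$. Its value at $s$ is the least budget of a plan resolving $s$, or $\infty$ if there is no such plan.*

*Proof.* Every monotone self-map of a complete lattice has a fixed point (Tarski, 1955), so a solution exists. Let $F$ be any solution. Fix $s=(x_0,V)$, and write $s_h=(x_k,V_h)$ for the information state after $h$.

If $F(s)<\infty$, commit to a common token on $G$ and otherwise play a minimizing probe. Along every branch, $c(h)+F(s_h)$ never increases. It stays finite, so a minimizing probe exists whenever one is needed, and (R) holds with $B=F(s)$.

Conversely, let $\pi$ resolve $s$ within $B$. While $s_h\notin G$, condition (R) forces $\pi(h)$ to be a probe safe throughout $V_h$. Follow it, and choose a successor maximizing $F$. Now $c(h)+F(s_h)$ never decreases. Since $c(h)\le B$ and costs are bounded away from zero, this branch reaches $G$, where $F(s)\le c(h)\le B$. □
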